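# A Sharp Discount Threshold for Convex Resource Allocation in Spreading Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex methods for allocating resources against epidemics and wildfires minimize a linear upper bound on the discounted risk. We determine when this also solves the nonlinear problem. We consider the discrete-time mean-field SIS model with persistent interventions, under a step-size condition, on undirected networks whose linearization has spectral radius at most $\rho>1$. There is an explicit threshold $\alpha_*$ for the discount factor $\alpha$, with $\alpha_*=\rho^{-2+o(1)}$ as $\rho\downarrow1$. For $\alpha<\alpha_*$ and initial states of bounded Euclidean norm, the convex program is optimal up to a factor independent of the network size, costs, budget and horizon. The associated model predictive controller inherits this guarantee. For $\alpha_*<\alpha<1/\rho$ and any fixed horizon of at least two steps, the nonlinear problem on $n$ nodes is NP-hard to approximate within $\exp(n^{1-\epsilon})$. Below the threshold we also bound the relative error for the stochastic process with a single initial infection and small individual spreading rates.

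## I. Introduction

An outbreak on a network can be slowed by lowering spreading rates on edges and raising recovery rates at nodes. When resources arrive at a limited rate, deciding where to use them is an optimal control problem (OCP). Even for the mean-field Susceptible-Infected-Susceptible (SIS) model [1], this problem is nonconvex, because infection probabilities saturate.

The usual remedy is to optimize the linearized dynamics, which bound the nonlinear ones from above. This leads to geometric programs [2] and, with a logarithmic resource model, to exponential cone programs that favor sparse allocations [3], [4]. Wang, Zafar and Manchester [5] use such a program for model predictive control (MPC). They require $\alpha\rho<1$, which makes the linear risk finite. They leave open whether the nonconvex OCP is intractable and how much the relaxation loses.

Related work addresses other aspects of these questions. Minimizing the spectral radius by link removal is NP-hard [6]. Instance-dependent optimality bounds are known for steady-state SIS investment problems [7]. Recent work on edge deletion optimizes a linear surrogate [8], and recent epidemic MPC certifies feasibility and decay [9]. Linear predictions of arrival times are studied in [10], [11], and additive errors of mean-field approximations in [12]. We know of no earlier bound on the *relative* error of the discounted linear risk that is uniform over supercritical networks. Relative error is what matters when the valuable nodes are far from the outbreak and the risk is exponentially small.

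This paper shows that both questions are governed by one threshold $\alpha_*$. In the limit of short time steps, $\alpha<\alpha_*$ holds whenever the discount rate is at least twice the growth rate, and the factor two is best possible. Under the network and step-size conditions of Assumption 1, we prove the following.

- For $\alpha<\alpha_*$ and initial states of bounded norm, the linear and nonlinear risks agree up to a constant for every persistent intervention. The convex program is then a constant-factor approximation that uses no extra budget, and this extends to the closed loop (Theorem 6, Corollary 7).
- For $\alpha_*<\alpha<1/\rho$ and horizon $L\ge2$, no polynomial-time method achieves a factor $\exp(n^{1-\epsilon})$ unless P = NP (Theorem 8).
- For the stochastic process with one initial infection, a uniform relative error bound in terms of the largest edge rate holds below $\alpha_*$ and fails above it (Theorem 9).

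On a homogeneous path, $\alpha_*$ corresponds to the classical critical exponent for spreading speeds and branching random walks [13], [14]. The main step here is to prove that no network and no persistent intervention has a worse threshold than the path. It rests on a pointwise comparison of discounted exposures at two discount factors (Proposition 4). The comparison is in the spirit of the Carne–Varopoulos bound [15] and of exponential weight methods [16], [17], but its weight is built from the exposure itself instead of a graph distance.

Section II describes the model. Section III states the results, which are proved in Section IV. Section V gives an example.

**Notation.** Inequalities, maxima and powers of vectors are taken entrywise, as are inequalities and maxima of matrices. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $e_i$ for the unit vectors. Constants in $O(\cdot)$ depend only on the parameters $(\alpha,\rho,b)$ introduced below.

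## II. Problem Formulation

### A. Spreading Process over Networks

We use the model of [5]. For step size $h$, spreading rates $\beta_{ij}$ and recovery rates $\delta_i$, set $A_{ij}=h\beta_{ij}$ for $i\ne j$ and $A_{ii}=1-h\delta_i$. The infection probabilities evolve from $x(0)=x\in[0,1]^n$ by

$$x(k+1)=F_{A(k)}(x(k)),\qquad F_A(z)_i=A_{ii}z_i+(1-z_i)\sum_{j\ne i}A_{ij}z_j. \tag{1}$$

The linearized process is $\hat x(k+1)=A(k)\hat x(k)$ with $\hat x(0)=x$.

### B. Risk Model

For a cost row vector $C\ge0$, the risk and its linear bound are

$$R(x)=\sum_{k\ge0}\alpha^kCx(k),\qquad \hat R(x)=\sum_{k\ge0}\alpha^kC\hat x(k).$$

We call $\sum_k\alpha^kx_i(k)$ the *exposure* of node $i$.

### C. Intervention and Resource Models

Interventions persist. A *schedule* is a sequence

$$\overline A=A(-1)\ge A(0)\ge A(1)\ge\dots\ge\underline A\ge0.$$

An allocation $U_{ij}(k)\ge0$ multiplies $\beta_{ij}$ by $e^{-U_{ij}(k)}$ from step $k$ on. Likewise, $U_{ii}(k)\ge0$ multiplies $\overline\Delta_i-\delta_i$ by $e^{-U_{ii}(k)}$, where $\overline\Delta_i\le1/h$ exceeds every admissible $\delta_i$. The lower bounds on the rates of existing edges are positive. Given weights $W_{ij}>0$, a schedule is *feasible* if $\sum_{ij}W_{ij}U_{ij}(k)\le\overline\Gamma$ for all $k$.

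**Assumption 1.** The parameters satisfy $0<b\le1/2$, $1<\rho<1+b$ and $0<\alpha<1/\rho$. With $S=\max\{\overline A,\overline A^\top\}$,

$$\|S\|\le\rho,\qquad \sum_{j\ne i}S_{ij}\le b,\qquad \underline A_{ii}\ge b\quad\text{for all }i.$$

On an undirected network $S=\overline A$, and $\|S\|$ is its spectral radius. Directed networks are covered through $S$, and interventions need not be symmetric. The last two conditions hold when $h$ is small.

### D. Problem Statement

An *$L$-step schedule* is a feasible schedule that is constant from step $L-1$ on. The OCP is

$$R_L=\min\{R(x):\ L\text{-step schedules}\}, \tag{2}$$

and its relaxation is

$$\hat R_L=\min\{\hat R(x):\ L\text{-step schedules}\}. \tag{3}$$

Problem (3) is the exponential cone program of [4], [5], without the small regularization term used in [5]. We write $R_\infty$ for the infimum of $R(x)$ over all feasible schedules. The MPC controller solves (3) at each step from the current state and rates, and applies the first allocation.

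## III. Accuracy of the Convex Relaxation

Assumption 1 is in force throughout.

### A. The Threshold

Define

$$\lambda(s)=\rho-b+b\cosh s,\qquad\Lambda(s)=\log\lambda(s),$$

and let $\sigma>0$ solve $\alpha\lambda(\sigma)=1$. Since $\Lambda$ is strictly convex, $s\Lambda'(s)-\Lambda(s)$ increases strictly on $[0,\infty)$, from $-\log\rho$ to $\log(2/b)$. Hence $\Lambda(s)/s$ decreases strictly up to a point $s_*>0$ and increases strictly afterwards. The threshold is

$$\alpha_*=1/\lambda(s_*).$$

Thus $\alpha<\alpha_*$ if and only if $\sigma>s_*$.

**Proposition 2.** *If $b\le1/4$, then $\alpha_*>\rho^{-2}$. For every fixed $b$, we have $\alpha_*=\rho^{-2+o(1)}$ as $\rho\downarrow1$.*

### B. Risk Bounds

The priority vectors of a schedule are

$$p(k)=C+\sum_{m\ge1}\alpha^mCA(k+m-1)\cdots A(k).$$

They satisfy $p(k)=C+\alpha p(k+1)A(k)$ and $\hat R(x)=p(0)x$, as well as

$$p(k+1)\le p(k),\qquad\|p(k)\|\le\frac{\|C\|}{1-\alpha\rho},\qquad\alpha^kp(k)\hat x(k)\le\hat R(x). \tag{4}$$

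The first inequality uses persistence. The third holds because its left side is a tail of the series for $\hat R(x)$.

We need three propositions. The first bounds the linearization error by a quantity involving only the linear process. The second is the main inequality. The third describes a path above the threshold.

**Proposition 3.** *For every schedule and every $\eta\in(0,1]$,*

$$0\le\hat R(x)-R(x)\le\sum_{k\ge0}\alpha^kp(k)\,\hat x(k)^{1+\eta}.$$

**Proposition 4.** *Let $S\ge A(0)\ge A(1)\ge\dots\ge0$, $\theta\in(0,1)$ and $\alpha\le\gamma<1/\lambda(\theta\sigma)$. Then, at every node $i$,*

$$\sum_{k\ge0}\gamma^k\hat x_i(k)\le\frac{\|x\|^{1-\theta}}{1-\gamma\lambda(\theta\sigma)}\Big(\sum_{k\ge0}\alpha^k\hat x_i(k)\Big)^{\theta}.$$

Let $\Pi_T$ be the $T\times T$ tridiagonal matrix with diagonal entries $\rho-b$ and adjacent entries $b/2$. It satisfies Assumption 1. On this path, with $C=e_T^\top$ and no intervention, define for $u\ge0$

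$$H=\hat R(e_1),\qquad\Phi(u)=R(e^{-u}e_1),\qquad g(u)=\log\frac{He^{-u}}{\Phi(u)}.$$

**Proposition 5.** *Let $\alpha_*<\alpha<1/\rho$. The function $g$ is nonnegative and nonincreasing. There are $c_0,c_1>0$, depending only on $(\alpha,\rho,b)$, such that for all large $T$,*

$$c_0T\le g(0)\le c_1T,\qquad g(u)\le1\quad\text{for }u\ge c_1T.$$

### C. Guarantees Below the Threshold

For $\alpha<\alpha_*$, put

$$\theta=\max\{2/3,\ s_*/\sigma\},\qquad\eta=1/\theta-1,\qquad q=\sqrt{\alpha^\theta\lambda(\theta\sigma)}. \tag{5}$$

Then $0<\eta\le1/2$. Also $q<1$, because $s_*\le\theta\sigma<\sigma$ gives $\Lambda(\theta\sigma)<\theta\Lambda(\sigma)$.

**Theorem 6.** *Let $\alpha<\alpha_*$. For every schedule, every $C\ge0$ and every $x\in[0,1]^n$,*

$$\hat R(x)-R(x)\le(1-q)^{-4}\|x\|^\eta\,\hat R(x), \tag{6}$$

*and*

$$R(x)\le\hat R(x)\le\kappa R(x),\qquad\kappa=2\max\Big\{1,\ \|x\|\big(2(1-q)^{-4}\big)^{1/\eta}\Big\}. \tag{7}$$

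A single outbreak, at a known or uncertain location, has $\|x\|\le1$. In that case $\kappa$ is bounded in terms of $(\alpha,\rho,b)$ alone. Taking $C=e_i^\top$ shows that the estimate holds for the exposure of each node separately.

**Corollary 7.** *Let $\alpha<\alpha_*$ and $L\ge1$. An optimal schedule of (3) has nonlinear risk at most $\kappa R_L$. The risk $R_{\rm cl}$ of (1) under the MPC controller satisfies*

$$R_{\rm cl}\le\min\Big\{\kappa R_L,\ \ \kappa R_\infty+\frac{(\alpha\rho)^{L+1}\|C\|\|x\|}{1-\alpha\rho}\Big\}.$$

Since $R_\infty\ge Cx$, when $Cx>0$ a horizon logarithmic in $\|C\|\|x\|/(Cx)$ gives $R_{\rm cl}\le(\kappa+1)R_\infty$.

### D. Hardness Above the Threshold

**Theorem 8.** *Fix rational $(\alpha,\rho,b)$ as in Assumption 1 with $\alpha_*<\alpha<1/\rho$. Fix also $L\ge2$ and $\epsilon\in(0,1)$. It is NP-hard to approximate $R_L$ within a factor $\exp(n^{1-\epsilon})$, or to find an $L$-step schedule whose risk is within this factor of $R_L$. This holds for instances satisfying Assumption 1 with symmetric $\overline A$, positive costs and one initially infected node.*

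### E. The Stochastic Process

Let $X(k)\in\{0,1\}^n$ be the Markov chain whose nodes update independently, with

$$\mathbb P\big(X_i(k+1)=1\mid X(k)\big)=F_{A(k)}(X(k))_i.$$

System (1) is its mean-field approximation. Start the chain from one infected node, drawn from a probability vector $x$. Set $R_{\rm st}=\sum_k\alpha^kC\,\mathbb EX(k)$ and $a_{\max}=\max_{i\ne j}\overline A_{ij}$.

**Theorem 9.** *Let $\alpha<\alpha_*$. There are $c,\zeta>0$, depending only on $(\alpha,\rho,b)$, such that every deterministic schedule with $\hat R(x)>0$ satisfies*

$$0\le1-\frac{R_{\rm st}}{\hat R(x)}\le c\,a_{\max}^{\zeta}\log\Big(e+\frac{\|C\|}{\hat R(x)}\Big). \tag{8}$$

*If $\alpha_*<\alpha<1/\rho$, no such constants exist.*

Let $\varepsilon$ be the right side of (8) evaluated at $\hat R_L$. If $\varepsilon<1$, then (3) minimizes the stochastic risk over open-loop $L$-step schedules to within a factor $1/(1-\varepsilon)$.

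**Remark 10.** The constant $\kappa$ is not optimized and can be very large. It diverges as $\alpha\uparrow\alpha_*$. We do not treat $\alpha=\alpha_*$, or hardness for $L=1$. Exponential gaps require strongly unequal costs, since $\hat R/R\le\|C\|\|x\|/((1-\alpha\rho)Cx)$.

## IV. Proofs

The map $F_A$ sends $[0,1]^n$ into itself and has the following properties there.

- **(F1)** It is nondecreasing in $A$ and in $z$. For the diagonal derivative, use $A_{ii}\ge b\ge\sum_{j\ne i}A_{ij}$.
- **(F2)** $F_A(cz)\ge cF_A(z)$ for $c\in[0,1]$.
- **(F3)** If $z\le\sum_mz^{(m)}$, then $F_A(z)\le\sum_mF_A(z^{(m)})$. By (F1) we may decrease the summands until they add up to $z$, and the cross terms are then nonpositive.
- **(F4)** If $z\ge z'$, then $F_A(z)-F_A(z')\le A(z-z')$.

In particular, $x(k)\le\hat x(k)$. Since $0\le A(k)\le S$, we also have $\|\hat x(k)\|\le\rho^k\|x\|$.

### A. Proof of Proposition 2

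Let $b\le1/4$, choose $s$ with $\lambda(s)=\rho^2$, and put $u=s/2$. Then $y=\cosh s-1=\rho(\rho-1)/b$ lies in $(0,5/4)$. We must show $s\Lambda'(s)>\Lambda(s)$, which rearranges to

$$u\coth u>\frac{\rho\log\rho}{\rho-1}.$$

The right side is at most $\sqrt\rho\le1+(\rho-1)/2\le1+y/8$. Write $c=\cosh u=\sqrt{1+y/2}<1.28$. Comparing power series gives $\sinh u<u(2+c)/3$. Hence

$$u\coth u>\frac{3c}{2+c}=1+\frac{y}{(c+1)(c+2)}>1+\frac y8.$$

Now fix $b$. Uniformly for $\rho$ near $1$,

$$\Lambda(s)=\log\rho+\frac{bs^2}{2\rho}+O(s^4),\qquad s\Lambda'(s)-\Lambda(s)=-\log\rho+\frac{bs^2}{2\rho}+O(s^4).$$

As $\rho\downarrow1$, the unique zero $s_*$ of the second expression tends to $0$, with $bs_*^2/(2\rho)\sim\log\rho$. Thus $\Lambda(s_*)\sim2\log\rho$. ∎

### B. Proof of Proposition 3

For any bounded sequence $z(k)$ with $z(0)=x$, telescoping $\alpha^kp(k)z(k)$ gives

$$\hat R(x)-\sum_k\alpha^kCz(k)=\sum_k\alpha^{k+1}p(k+1)\big[A(k)z(k)-z(k+1)\big]. \tag{9}$$

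Take $z(k)=x(k)$. The $i$th entry of the bracket is $x_i(k)y_i\ge0$, where

$$y_i=\sum_{j\ne i}A_{ij}(k)x_j(k)\le\min\{1,\hat x_i(k+1)\}.$$

Therefore

$$x_i(k)y_i\le\tfrac12\big(x_i(k)^2+y_i^2\big)\le\tfrac12\big(\hat x_i(k)^{1+\eta}+\hat x_i(k+1)^{1+\eta}\big).$$

Substitute this into (9), and use $\alpha p(k+1)\le p(k)$ on the first of the two terms. ∎

### C. Proof of Proposition 4

Assume $x\ne0$. Let $\varphi=\sum_k\alpha^k\hat x(k)$ and $\psi=\sum_k\gamma^k\hat x(k)$. Both series converge because $\gamma\rho<1$. They have the same support, and we restrict all indices to it.

*a) Removing the time dependence.* Define

$$P_{ij}=\frac1{\varphi_j}\sum_k\alpha^k\hat x_j(k)A_{ij}(k),\qquad Q_{ij}=\frac1{\psi_j}\sum_k\gamma^k\hat x_j(k)A_{ij}(k).$$

Then $\varphi=x+\alpha P\varphi$, $\psi=x+\gamma Q\psi$ and $0\le P\le S$.

The sequence $A_{ij}(k)$ is nonincreasing and $(\gamma/\alpha)^k$ is nondecreasing. Their covariance under the probability weights $\alpha^k\hat x_j(k)/\varphi_j$ is therefore nonpositive, which says that $Q_{ij}\le P_{ij}$. Hence

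$$P\varphi\le\lambda(\sigma)\varphi,\qquad\psi\le x+\gamma P\psi. \tag{10}$$

*b) A scalar inequality.* Set

$$\mu=\frac{\theta\sinh\theta\sigma}{\sinh\sigma}\in(0,\theta),\qquad\nu=\cosh\theta\sigma-\mu\cosh\sigma,\qquad f(t)=e^{\theta t}-\mu e^t.$$

The ratio $\sinh(\theta t)/\sinh t$ decreases on $t>0$. Hence $\cosh\theta t-\mu\cosh t$ attains its maximum over $t\ge0$ at $t=\sigma$. In particular, $\nu\ge1-\mu=f(0)>0$.

With $f_+=\max\{f,0\}$, we claim that

$$f_+(t)+f_+(-t)\le2\nu\quad\text{for all }t. \tag{11}$$

Take $t\ge0$. On $(-\infty,0]$ the function $f$ is positive and increasing. If $f(t)\ge0$, the left side of (11) equals $2(\cosh\theta t-\mu\cosh t)\le2\nu$. Otherwise it equals $f(-t)\le f(0)\le\nu$.

*c) A quadratic form bound.* Let $v\ge0$ and let $t_i$ be real numbers. We use $0\le P\le S$, and then pair $(i,j)$ with $(j,i)$ by the symmetry of $S$ and (11):

$$\begin{aligned}
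\sum_{ij}P_{ij}v_iv_jf(t_j-t_i)&\le\sum_{ij}S_{ij}v_iv_jf_+(t_j-t_i)\\
&\le(1-\mu)\,v^\top Sv+(\nu-1+\mu)\sum_{i\ne j}S_{ij}v_iv_j\\
&\le\big[(1-\mu)\rho+(\nu-1+\mu)b\big]\|v\|^2\\
&=\big[\lambda(\theta\sigma)-\mu\lambda(\sigma)\big]\|v\|^2.
\end{aligned}\tag{12}$$

The third line uses that the off-diagonal part of $S$ is symmetric with row sums at most $b$, so its norm is at most $b$.

*d) Choice of weights.* Take

$$v_i=(\psi_i/\varphi_i^\theta)^{1/(1-\theta)},\qquad t_i=\log(\varphi_i/v_i),$$

so that $\varphi_i=v_ie^{t_i}$ and $\psi_i=v_ie^{\theta t_i}$. The left side of (12) becomes

$$\sum_iv_i^2\frac{(P\psi)_i}{\psi_i}-\mu\sum_iv_i^2\frac{(P\varphi)_i}{\varphi_i}.$$

The first inequality in (10) now gives $\sum_iv_i^2(P\psi)_i/\psi_i\le\lambda(\theta\sigma)\|v\|^2$. Multiply the second inequality in (10) by $v_i^2/\psi_i$ and sum over $i$:

$$\big(1-\gamma\lambda(\theta\sigma)\big)\|v\|^2\le\sum_i\frac{v_i^2x_i}{\psi_i}\le\sum_iv_i^{1+\theta}x_i^{1-\theta}\le\|v\|^{1+\theta}\|x\|^{1-\theta}.$$

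Here we used $x_i\le\varphi_i$ and then Hölder's inequality. The result follows because $\psi_i/\varphi_i^\theta=v_i^{1-\theta}\le\|v\|^{1-\theta}$. ∎

### D. Proof of Proposition 5

We have $g\ge0$ because $R\le\hat R$. By (F1) and (F2), $\Phi(u+u')\ge e^{-u'}\Phi(u)$ for $u'\ge0$, so $g$ is nonincreasing.

The matrix $I-\alpha\Pi_T$ equals $\alpha b/2$ times the tridiagonal matrix with entries $(-1,2\cosh\sigma,-1)$. The corner entry of its inverse is

$$H=\frac{2\sinh\sigma}{\alpha b\sinh((T+1)\sigma)}\asymp e^{-\sigma T}. \tag{13}$$

The vector $r_i=e^{-s_*(i-1)}$ satisfies $r\ge e_1$ and $\Pi_Tr\le\lambda(s_*)r$. Hence

$$\xi(k):=(\Pi_T^k)_{T1}\le\lambda(s_*)^{k-k_0},\qquad k_0=\frac{s_*(T-1)}{\Lambda(s_*)}.$$

Since $\alpha<1<\alpha\lambda(s_*)$, summing geometric series on both sides of $k_0$ yields

$$\Phi(0)\le\sum_k\alpha^k\min\{1,\xi(k)\}=O(\alpha^{k_0})=O(He^{-c_*T}),\qquad c_*=\frac{s_*\Lambda(\sigma)}{\Lambda(s_*)}-\sigma. \tag{14}$$

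We have $c_*>0$ because $s_*\ne\sigma$ is the unique minimizer of $\Lambda(s)/s$. This gives the lower bound on $g(0)$. The upper bound follows from $x_T(T-1)=(b/2)^{T-1}$, which gives $\Phi(0)\ge(\alpha b/2)^{T-1}$.

Finally, choose $\eta'\in(0,1]$ with $\alpha\rho^{1+\eta'}<1$. Proposition 3 and (4) give

$$He^{-u}-\Phi(u)\le\sum_k\frac{\alpha^k(\rho^ke^{-u})^{1+\eta'}}{1-\alpha\rho}=O\big(e^{-(1+\eta')u}\big).$$

By (13), this is at most $He^{-u}/2$ when $u\ge2\sigma T/\eta'$ and $T$ is large. Then $g(u)\le\log2$. ∎

### E. Proof of Theorem 6

Take $\theta,\eta,q$ from (5), and let $\gamma=\alpha^\theta/q$. Then

$$\gamma\ge\alpha,\qquad\gamma\lambda(\theta\sigma)=q,\qquad\gamma^{1/\theta}\ge\alpha/q.$$

Fix $k$ and apply Proposition 4 to the sequence $A(0),\dots,A(k-1),0,0,\dots$. Keep only the $k$th term on the left and raise both sides to the power $1/\theta=1+\eta\le2$. This gives

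$$\alpha^k\hat x_i(k)^{1+\eta}\le\frac{q^k\|x\|^\eta}{(1-q)^2}\sum_{\ell\le k}\alpha^\ell\hat x_i(\ell).$$

Multiply by $p_i(k)$ and sum over $i$. For $\ell\le k$, (4) gives $\alpha^\ell p(k)\hat x(\ell)\le\alpha^\ell p(\ell)\hat x(\ell)\le p(0)x$. Hence

$$\alpha^kp(k)\,\hat x(k)^{1+\eta}\le\frac{(k+1)q^k}{(1-q)^2}\,\|x\|^\eta\,p(0)x. \tag{15}$$

Summing over $k$ and applying Proposition 3 proves (6).

For (7), let $c=2/\kappa\le1$, so that $(1-q)^{-4}\|cx\|^\eta\le1/2$. By (F1) and (6),

$$R(x)\ge R(cx)\ge\tfrac12\hat R(cx)=\hat R(x)/\kappa.\qquad∎$$

### F. Proof of Corollary 7

An optimal schedule of (3) has risk at most $\hat R_L$. Applying (7) to an optimal schedule of (2) gives $\hat R_L\le\kappa R_L$.

Let $V_k$ be the optimal value found by the controller at step $k$. As in [5], the shifted optimal schedule is feasible at step $k+1$. Since $x(k+1)\le A(k)x(k)$, we obtain $V_k\ge Cx(k)+\alpha V_{k+1}$. Telescoping gives $R_{\rm cl}\le V_0=\hat R_L$.

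Now take any feasible schedule and hold it constant from step $L-1$ on. This leaves $\hat x(0),\dots,\hat x(L)$ unchanged. With $\hat R(x)$ evaluated on the original schedule, it follows that

$$\hat R_L\le\hat R(x)+\|C\|\|x\|\sum_{k>L}(\alpha\rho)^k.$$

Apply (7) and take the infimum over feasible schedules. ∎

### G. Proof of Theorem 8

The reduction uses long paths as gadgets. A path left unprotected saturates, and then transmits exponentially less risk than its linearization predicts. Making full use of this effect within the budget will require solving a combinatorial problem.

*a) The combinatorial problem.* Consider an instance of CLIQUE [18] with $m$ edges and clique size $r\ge2$, where $\binom r2\le m$. Call its vertices and edges *items*. Give each vertex the weight $w_j=m+1$ and each edge the weight $w_j=1$.

A set of items is *closed* if it contains both endpoints of each of its edges. Let $K=r(m+1)+\binom r2$. A set of weight $K$ has exactly $r$ vertices and $\binom r2$ edges. So a closed set of weight $K$ exists if and only if there is an $r$-clique.

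Add isolated vertices until the total weight $Z$ is at least $3K$ and exceeds a sufficiently large constant. Let $D(j)$ consist of $j$ and, when $j$ is a vertex, its incident edges.

*b) The network.* Fix an integer $d>2/\epsilon$ and put

$$T=Z^d,\qquad M=T^2\log2,\qquad a=T^{-3},\qquad\tau=e^{-4M},\qquad G=g(0).$$

For large $Z$ we have $T\ge L$, $M\ge3c_1TZ$ and $c_0T\le G\le c_1T$.

The network has one source node, which is the only initially infected node. For each item $j$ it has a gate node, a path with matrix $\Pi_T$, and a target node. All diagonal entries are $\rho-b$. Links with entry $a$ in both directions join:

- the source to each gate (*entrance* links);
- gate $i$ to the first node of path $j$, for each $i\in D(j)$;
- the last node of path $j$ to target $j$ (*exit* links).

We call the listed directions *forward* and the opposite ones *reverse*. Each node meets at most $Z$ of these links, so

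$$\|\overline A\|\le\rho-b+b\cos\frac{\pi}{T+1}+Za\le\rho.$$

The off-diagonal row sums are at most $\max\{b,\,b/2+Za\}=b$. Thus Assumption 1 holds.

Targets have cost $1$, and all other nodes have cost $\tau$. The controllable rates are as follows.

| Link | Largest total allocation | Resource weight |
|---|---|---|
| forward entrance of item $j$ | $M$ | $w_j$ |
| forward exit of item $j$ | $2M$ | $2(L-1)w_j$ |
| any reverse link | $4M$ | so small that fully reducing all reverse links costs at most $1$ |

For every other entry, $\underline A_{ij}=\overline A_{ij}$. The budget $\overline\Gamma$ is an integer in $[M(Z-K)+1,\ M(Z-K)+2]$. All data are rational and of polynomial size. Put

$$\Theta=\log H-\frac{\tfrac32\overline\Gamma+GK}{Z}.$$

*c) If there is no clique, then $\log R_L\ge\Theta+G/Z-O(\log T)$.* Take any $L$-step schedule. Let $u_j$ be the allocation to entrance $j$ at step $0$, let $v_j$ be the total allocation to exit $j$, and set $\tilde u_j=\min_{i\in D(j)}u_i\le u_j$.

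At time $2$, the first node of path $j$ has state at least $a^2e^{-\tilde u_j}$. By (F1) and (F2), the last node of that path has exposure at least $\alpha^2a^2\Phi(\tilde u_j)$. By (F1) again, target $j$ has exposure at least $\alpha^3a^3e^{-v_j}\Phi(\tilde u_j)$. Each of these exposures is a lower bound on $R$. Taking logarithms and averaging with weights $w_j/Z$ gives

$$\log R\ge\log H-\frac JZ-O(\log T),\qquad J=\sum_jw_j\big(\tilde u_j+v_j+g(\tilde u_j)\big). \tag{16}$$

The budget at step $0$ gives $\Delta:=\overline\Gamma-\sum_jw_j\tilde u_j\ge0$. The total budget gives

$$\sum_jw_j\tilde u_j+2(L-1)\sum_jw_jv_j\le L\overline\Gamma,$$

and therefore $\sum_jw_jv_j\le(\overline\Gamma+\Delta)/2$.

Let $I=\{j:\tilde u_j<c_1T\}$. This set is closed, because $\tilde u_j\le u_i=\tilde u_i$ whenever $j$ is an endpoint of the edge $i$. Hence its weight $w(I)$ differs from $K$. Proposition 5 and $\tilde u_j\le M$ give

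$$J\le\tfrac32\overline\Gamma-\tfrac12\Delta+Gw(I)+Z,\qquad\Delta\ge M\big(w(I)-K\big)-c_1TZ.$$

If $w(I)\ge K+1$, then $\Delta/2\ge c_1TZ\ge Gw(I)$. Otherwise $w(I)\le K-1$. In both cases,

$$J\le\tfrac32\overline\Gamma+G(K-1)+Z,$$

and (16) proves the claim.

*d) If there is a clique, then $\log R_L\le\Theta+O(\log T)$.* Let $I$ be closed with weight $K$. At step $0$, fully reduce all reverse links and allocate $M$ to each entrance $j\notin I$. This costs at most $\overline\Gamma$. Over steps $1,\dots,L-1$, allocate to exit $j$, in equal parts, the total

$$v_j=v^\circ+(M-G)\mathbf 1_{j\in I},\qquad v^\circ=\frac{\overline\Gamma/2-K(M-G)}{Z}.$$

Since $Z\ge3K$, we have $0\le v^\circ\le M$ and $0\le v_j\le2M$. Moreover $\sum_jw_jv_j=\overline\Gamma/2$, so each of these steps costs exactly $\overline\Gamma$. All allocations are in place before any infection reaches the end of a path.

First suppose that the reverse links are zero. There are two cases.

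- If $j\notin I$, then $D(j)\cap I=\emptyset$, so every gate feeding path $j$ is protected. The linear bound shows that the discounted inflow to the path is $O(e^{-M})$. Its last node has exposure $O(He^{-M})$.
- If $j\in I$, the state $z(k)$ of path $j$ satisfies $z(k+1)\le F(z(k))+e_1$, where $F=F_{\Pi_T}$. By (F3) and induction, $z(k)\le\sum_{\ell\le k}F^\ell(e_1)$. Its last node has exposure at most $\Phi(0)/(1-\alpha)=O(He^{-G})$.

In both cases, target $j$ has exposure $O(He^{-M-v^\circ})$. Since

$$Z(M+v^\circ)=M(Z-K)+\tfrac12\overline\Gamma+GK\ge\tfrac32\overline\Gamma+GK-2,$$

the targets contribute $O(Ze^\Theta)$ to the risk. The other nodes contribute $O(n\tau)$.

Now restore the reverse links to their actual value $a\tau$. By (F1) and (F4), the resulting change $y(k)\ge0$ of the state satisfies $y(0)=0$ and $y(k+1)\le\overline Ay(k)+\tau\mathbf 1$. Thus $\|y(k)\|=O(\tau\sqrt n\,\rho^k)$, and the risk changes by $O(n\tau)$. By (13), $\Theta\ge-3M$ for large $Z$, so $n\tau\le e^\Theta$. This proves the claim.

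*e) Conclusion.* For large $Z$, the bounds in c) and d) differ by at least $c_0Z^{d-1}/2$. We have $n\le2Z^{d+1}$ and $(d+1)(1-\epsilon)<d-1$. The gap therefore exceeds any fixed multiple of $n^{1-\epsilon}$.

It remains to check that $\Theta$ can be computed in polynomial time to within an additive constant. The number $H$ is an entry of the inverse of a rational matrix. The number $\Phi(0)\ge e^{-O(T)}$ is obtained within a factor $2$ by simulating (1) for $O(T)$ steps with $O(T)$ bits of precision. This works because the states are bounded and $F_A$ is $2$-Lipschitz in the maximum norm. In the same way, the risk of a given schedule, which is at least $\tau$, can be evaluated within a factor $2$ in polynomial time. An approximate value or an approximately optimal schedule would thus decide CLIQUE. ∎

### H. Proof of Theorem 9

*a) Graphical construction.* We use a discrete-time version of the construction of Harris [19]. Give each pair $(i,k+1)$ an independent mark. The mark is "recover" with probability $1-A_{ii}(k)$, "contact $j$" with probability $A_{ij}(k)$ for each $j\ne i$, and "idle" otherwise. Assumption 1 ensures that these probabilities are valid.

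A step $(j,k)\to(i,k+1)$ with $j\ne i$ is *open* if the mark of $(i,k+1)$ is "contact $j$". The step with $j=i$ is open if that mark is not "recover". Each step is open with probability $A_{ij}(k)$. We realize the chain by setting $X_i(k)=1$ exactly when an open walk joins the initial node at time $0$ to $(i,k)$.

Put $Y_i(k)=\sum_{j\ne i}A_{ij}(k)X_j(k)\le1$. Applying (9) to $z(k)=\mathbb EX(k)$ gives

$$\hat R(x)-R_{\rm st}=\sum_{k,i}\alpha^{k+1}p_i(k+1)\,\mathbb E[X_i(k)Y_i(k)]\ge0. \tag{17}$$

*b) Conditioning on a walk.* Let $\Psi^{k,\ell}=A(k-1)\cdots A(\ell)$, with $\Psi^{\ell,\ell}$ the identity. Condition on the initial node being $\omega_0$ and on a given walk $(\omega_0,\dots,\omega_k=i)$ being open.

Any open walk to $(j,k)$ meets this walk for the last time at some time $\ell$, and afterwards uses marks that are independent of the conditioning. So the conditional mean of $X_j(k)$ is at most $\sum_{\ell\le k}\Psi^{k,\ell}_{j\omega_\ell}$. The conditional mean of $Y_i(k)$ is then at most

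$$\sum_{\ell\le k}\min\{1,y_\ell\},\qquad y_\ell=\sum_{j\ne i}A_{ij}(k)\Psi^{k,\ell}_{j\omega_\ell}.$$

We have $y_\ell\le\Psi^{k+1,\ell}_{i\omega_\ell}$. The Cauchy–Schwarz inequality also gives $y_\ell\le\sqrt{a_{\max}}\,\rho^{k-\ell}$.

Let $\alpha<\alpha_*$, and choose $\zeta\in(0,1/4]$ with $q\rho^{2\zeta}<1$. Since $\eta+2\zeta\le1$,

$$\min\{1,y_\ell\}\le y_\ell^{\eta+2\zeta}\le a_{\max}^\zeta\,\rho^{2\zeta(k-\ell)}\big(\Psi^{k+1,\ell}_{i\omega_\ell}\big)^\eta.$$

Bound $X_i(k)$ by the number of open walks to $(i,k)$. The walks with $\omega_\ell=l$ have total probability $\hat x_l(\ell)\Psi^{k,\ell}_{il}$. Using $st^\eta\le s^{1+\eta}+t^{1+\eta}$, we obtain

$$\mathbb E[X_i(k)Y_i(k)]\le a_{\max}^\zeta\sum_{\ell\le k}\sum_l\hat x_l(\ell)\,\rho^{2\zeta(k-\ell)}\Big[\big(\Psi^{k,\ell}_{il}\big)^{1+\eta}+\big(\Psi^{k+1,\ell}_{il}\big)^{1+\eta}\Big]. \tag{18}$$

*c) Summation.* Apply (15) to the schedule starting at time $\ell$, with initial state $e_l$:

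$$\alpha^m\sum_ip_i(\ell+m)\big(\Psi^{\ell+m,\ell}_{il}\big)^{1+\eta}\le\frac{(m+1)q^m}{(1-q)^2}\,p_l(\ell).$$

Insert (18) into (17), and use this bound together with $\alpha p(k+1)\le p(k)$. The result is

$$\hat R(x)-R_{\rm st}\le\frac{2a_{\max}^\zeta}{(1-q)^2(1-q\rho^{2\zeta})^2}\sum_{\ell\ge0}\alpha^\ell p(\ell)\hat x(\ell).$$

By (4) and $\|x\|\le1$, the $\ell$th term of the last sum is at most

$$\min\Big\{\hat R(x),\ \frac{(\alpha\rho)^\ell\|C\|}{1-\alpha\rho}\Big\}.$$

The sum is therefore $O\big(\hat R(x)\log(e+\|C\|/\hat R(x))\big)$, which proves (8).

*d) Failure above the threshold.* Let $\alpha_*<\alpha<1/\rho$, and suppose that (8) holds for some $c,\zeta>0$. Take $T$ layers of $N=\lceil T^{2/\zeta}\rceil$ nodes each. Use diagonal entries $\rho-b$, and entries $b/(2N)$ between all pairs of nodes in adjacent layers. Assumption 1 holds. Infect one node of the first layer, and put unit cost on one node of the last layer and zero cost elsewhere.

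The layer sums of $\hat x(k)$ evolve by $\Pi_T$, so $\hat R=H/N$. By (13), the right side of (8) tends to $0$ as $T\to\infty$. On the other hand, (14) gives

$$R_{\rm st}\le\sum_k\alpha^k\min\{1,\xi(k)\}=O(Ne^{-c_*T})\,\hat R.$$

Hence $R_{\rm st}/\hat R\to0$, which contradicts (8). ∎

## V. An Illustrative Example

Consider a strip of $T$ cells with a fire at one end and a town, which carries all the cost, at the other. Let $h\beta=1/8$ between neighboring cells and $h\delta=0.15$. This is the path $\Pi_T$ with $b=1/4$ and $\rho=1.1$. Evaluating the formulas of Section III gives

$$s_*\approx0.89,\qquad\rho^{-2}\approx0.826,\qquad\alpha_*\approx0.829,\qquad\rho^{-1}\approx0.909.$$

The wildfire study in [5] selects the discount factor by the rule $\alpha=1/(0.05+\rho)$. Here that rule gives $\alpha\approx0.870$, which is above the threshold. By (14), the linear bound is finite but overstates the risk to the town by a factor that grows at least like $e^{0.042T}$. By Theorem 8, near-optimal allocation is NP-hard over the class of networks with these parameters.

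With $\alpha=0.8$ instead, the overstatement stays bounded as $T\to\infty$, uniformly over all persistent interventions. The same bound holds for a single outbreak on every other network that satisfies Assumption 1 with these parameters. More generally, when $b\le1/4$, Proposition 2 shows that the guarantees below the threshold apply whenever $\alpha\rho^2\le1$.
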